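# The Worst Case of Central Cuts at John Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The John center of a convex body is the center of its circumscribed ellipsoid of least volume. Suppose that a convex body $K\subset\mathbb R^n$ is cut repeatedly through the exact John center of what remains, in directions chosen by an adversary. By the analysis of the ellipsoid method, no translate of $\varepsilon K$ survives more than $2n^2\ln(1/\varepsilon)$ cuts. We prove that this bound is asymptotically sharp, including the constant. For each $\delta>0$ and all large $n$, there is a polytope on which $(2-\delta)n^2\ln(1/\varepsilon)$ cuts can be forced for every $\varepsilon\le1/2$. The same number can be forced on every convex body once $\varepsilon$ is small enough in terms of $n$ and $\delta$. For cuts given by subgradients of a fixed convex function, we give an explicit example with the same order of growth.

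## 1 Introduction

A cutting plane method keeps a convex body known to contain a target. It chooses a center of the body and discards what lies on one side of a hyperplane through that center. Its speed depends on the center used.

In 1965 Levin [8] used the centroid. By Grünbaum's inequality [4], $O(n\ln(1/\varepsilon))$ cuts then give relative accuracy $\varepsilon$, and this order is optimal in general [9].

Yudin and Nemirovskii [14] and Shor [10] replaced the body by an ellipsoid containing it, and Khachiyan [7] used this method to solve linear programs in polynomial time. The ellipsoid method forgets each cut after using it, and its guarantee is $2n^2\ln(1/\varepsilon)$ cuts. Many variants try to fit the ellipsoid more tightly by using several inequalities at once; see [2] and [12].

Tarasov, Khachiyan and Erlikh [11] recovered the order $n\ln(1/\varepsilon)$ with the center of the largest *inscribed* ellipsoid. Vaidya [13] obtained a similar bound with the volumetric center. Recently Zhou [15] studied the sharp one-cut contraction of the inscribed ellipsoid, and asked whether consecutive cuts must do better than the one-cut bound.

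Barnes and Moretti [1] studied the center of the smallest *circumscribed* ellipsoid, which they call the John center, or J center. They showed that it divides chords in a ratio no worse than $1:n$, as the centroid does. They also showed that cutting near J centers along the level sets of a linear objective gains a digit of accuracy every $O(n)$ steps.

This raises the question of how J centers perform when the direction of the cut varies. The resulting method is the ellipsoid method with perfect memory: it keeps all cuts and recomputes the smallest ellipsoid exactly. A single cut of a ball is as slow as in the ellipsoid method, but afterwards the body is no longer a ball. We know of no earlier lower bound for long sequences of such cuts beyond the general one of order $n\ln(1/\varepsilon)$.

We show that, in the worst case and as $n\to\infty$, the memory gains nothing in the leading term. We first give a convex minimization problem, in every dimension $n\ge3$, that needs about $\frac12n^2\ln(1/\varepsilon)$ steps (Theorem 2.2). For arbitrary central cuts and large $n$, we then construct a polytope on which the constant $2$ is approached (Theorem 2.3). Finally we show that, for sufficiently small $\varepsilon$, every starting body is as bad as this polytope (Theorem 2.4). Throughout, centers are exact, cuts pass through the center, and only the number of cuts is counted.

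## 2 Cutting a Convex Body at Its Center

We write $|x|$ for the Euclidean norm, $\|x\|_1$ for the $\ell_1$ norm, and $t_+=\max(t,0)$.

### 2.1 John Centers

Let $E(K)$ be the ellipsoid of least volume containing the convex body $K\subset\mathbb R^n$. Its center is the J center of $K$.

**Theorem 2.1** *(John [6]; see also [5]) The ellipsoid $E(K)$ is unique, and shrinking it by the factor $n$ about its center gives a subset of $K$. If $K$ lies in the unit ball $B$, then $E(K)=B$ if and only if some probability measure on $K\cap\partial B$ has mean $0$ and second moment matrix $I/n$.*

We use two consequences. First, let $S$ be a simplex with barycentric coordinates $\lambda(x)\in\mathbb R^{n+1}$. Mapping $S$ to a regular simplex shows that $E(S)=\{x:|\lambda(x)|\le1\}$. Hence

$$S\subset K\subset E(S)\quad\Longrightarrow\quad\text{the J center of $K$ is the centroid of $S$.}\tag{1}$$

Second, if $\xi$ is the J center of $K$ and $x\in K$, then $\xi-(x-\xi)/n\in K$. In the language of [1], a J center is a Helly center. So if an affine function $\ell$ has range $[0,t]$ on $K$, then

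$$\frac{t}{n+1}\le\ell(\xi)\le\frac{nt}{n+1}.\tag{2}$$

#### 2.1.1 J Centers for Feasibility Problems

A *cut* replaces a body by its intersection with a closed half-space whose boundary contains its J center. For $0<\varepsilon<1$, let $N(K,\varepsilon)$ be the greatest length of a sequence of cuts, starting from $K$, after which the body still contains a translate of $\varepsilon K$. The interior of that translate is a target which every center used in the sequence has missed.

Half of an ellipsoid lies in an ellipsoid whose volume is at most $e^{-1/(2n)}$ times that of the original [3, Section 3.1]. Each cut therefore reduces the volume of the smallest circumscribed ellipsoid by at least this factor. Since $\operatorname{vol}E(\varepsilon K)=\varepsilon^n\operatorname{vol}E(K)$, we get the classical bound

$$N(K,\varepsilon)\le2n^2\ln(1/\varepsilon).\tag{3}$$

#### 2.1.2 J Centers for Convex Minimization

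To minimize a convex function, one cuts with a subgradient at the center. Our first example uses $F(x)=\max_i x_i$, a function familiar from oracle lower bounds [9].

Let $r=(n-1)/(n+1)$ and $y^0=(1,\dots,1)$. Obtain $y^{t+1}$ from $y^t$ by multiplying coordinate number $(t\bmod n)+1$ by $r$. Let $V_j^t$ be $y^t$ with its $j$th coordinate replaced by $0$, and put

$$Q=\operatorname{conv}\big(\{0\}\cup\{V_j^t:1\le j\le n,\ 0\le t<n\}\big).$$

Since $y^{t+n}=ry^t$, this polytope contains $V_j^t$ for every $t\ge0$. The range of $F$ on $Q$ is $[0,1]$.

**Theorem 2.2** *Let $n\ge3$. Minimize $F$ on $Q$ by cuts at J centers, taking as subgradient the unit vector of the first largest coordinate. Then the centers are $x^t=ry^t$, and $F(x^t)=r^{1+\lfloor t/n\rfloor}$. In particular, $F(x^t)\le\varepsilon$ requires*

$$t\ge\tfrac12n(n-1)\ln(1/\varepsilon)-n.$$

**Proof:**
It suffices to show that $Q_t=Q\cap\{x\le y^t\}$ has J center $ry^t$. The prescribed cut then produces $Q_{t+1}$, and the last assertion follows from $\ln(1/r)\le2/(n-1)$.

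The simplex $S$ with vertices $0,V_1^t,\dots,V_n^t$ lies in $Q_t$ and has centroid $ry^t$. By (1), we need only prove $Q_t\subset E(S)$.

Use the coordinates $z_i=x_i/y_i^t$. For each index $a$, consider the inequality

$$\sum_i(rz_a-z_i)_+\le rz_a.\tag{4}$$

For any $t'$, the numbers $y_i^{t'}/y_i^t$ are within a factor $r$ of each other. So at $V_j^{t'}$ only the term $i=j$ can be positive, and (4) holds. Since (4) defines a convex cone, it holds on the cone generated by $Q$.

Take a nonzero point of $Q_t$ and scale it up until its largest coordinate is $z_a=1$. As $0\in E(S)$, it is enough to treat this new point. Put $s_i=1-z_i\in[0,1]$, $h=\sum s_i$ and $\tau=1-r=2/(n+1)$. By (4),

$$\sum s_i^2\le\tau h+\sum(s_i-\tau)_+\le1+\tau(h-1).\tag{5}$$

The barycentric coordinates are $\lambda_0=(h-1)/(n-1)$ and $\lambda_i=s_i-\lambda_0$. Thus

$$|\lambda|^2=\sum s_i^2-2\lambda_0-(n-3)\lambda_0^2.$$

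If $h\ge1$, then (5) gives $\sum s_i^2\le1+2\lambda_0$. If $h<1$, then $\sum s_i^2\le h=1+(n-1)\lambda_0\le1+2\lambda_0$. In both cases $|\lambda|\le1$. □

### 2.2 The Constant 2 Cannot Be Improved

**Theorem 2.3** *For every $\delta>0$ and all $n\ge n_0(\delta)$, there is a polytope $P\subset\mathbb R^n$ with $O_\delta(n^2)$ vertices such that*

$$N(P,\varepsilon)\ge(2-\delta)n^2\ln(1/\varepsilon)\qquad\text{for all }0<\varepsilon\le1/2.$$

We again prescribe a sequence of simplices and apply (1). To approach the constant $2$, we make most cuts nearly parallel to facets of the current simplex. After one round of such cuts the center is almost back where it began. A small drift in an auxiliary coordinate keeps the later simplices on the correct side of the earlier cuts. We use many auxiliary coordinates in turn, so that the total drift stays well inside the ellipsoid.

#### 2.2.1 The Simplices

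Fix $0<\beta\le1/100$ and put

$$\theta=\frac1{1-3\beta},\qquad b=\frac{\theta^2}2+\beta,\qquad\sigma=b+2\beta,$$

$$k=\lceil5\beta^{-4}\rceil,\qquad G=\frac{k\sigma}{1+\beta},\qquad A=\beta G.$$

Then

$$\tfrac12<b<\sigma<0.57,\qquad \sqrt k/A<0.91\beta,\qquad A/k<0.57\beta.\tag{6}$$

Let $m=n+1-k$ and $q=e^{-\sigma/m}$. In Section 2.2, $m$ is large in terms of $\beta$. All $O$ and $o$ terms refer to $m\to\infty$ with $\beta$ fixed, and are uniform in the other indices.

We identify $\mathbb R^n$ with the space of pairs $(u,g)$, where $u=(u_1,\dots,u_m)$ has sum zero and $g=(g_0,\dots,g_{k-1})$. Let $v_j$ be the $j$th unit vector of $\mathbb R^m$ minus $(1/m,\dots,1/m)$. Let $e_0,\dots,e_{k-1}$ be the unit vectors of $\mathbb R^k$. Define

$$y=(1,q,\dots,q^{k-1}),\qquad T(u,g)=q\,(u,\,(g_{k-1},g_0,\dots,g_{k-2})).$$

Thus $T^k=q^kI$, and $T$ changes $(0,y)$ only by replacing $y_0=1$ with $q^k$. Put

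$$A_l=q^l+(A-1)q^{-l/(k-1)},\qquad d=\frac{(m+k)(1-q^k)-A}{m(m-1)}.$$

We have $A_0=A$, $A_l=A+O(1/m)$ and $m^2d=G+O(1/m)$.

For $0\le\kappa\le m$, let $S_\kappa$ be the convex hull of the $n+1$ points

$$V_j(\kappa)=(v_j,y)+\sum_{i\le\kappa,\ i\ne j}\Big(\frac\theta m v_i+\frac{\theta-b}{m^2}v_j,\ -de_0\Big),\qquad1\le j\le m,$$

$$W_l=(0,\ y-A_le_l),\qquad0\le l<k.$$

Lemma 2.2 below shows that these points are affinely independent. Our sequence of simplices is

$$S_0,\dots,S_m,\quad TS_0,\dots,TS_m,\quad T^2S_0,\dots.\tag{7}$$

The simplices $T^RS_\kappa$ form *round* $R$. We also allow negative $R$ in this notation. In round $R$, the vertex labelled $V_j$ has the positions $T^RV_j(\kappa)$. The vertex labelled $W_l$ has the position $T^RW_{l-R}$, with the index taken modulo $k$.

Let $\kappa_j$ be the number of terms in the sum defining $V_j(\kappa)$. We call $\kappa_j/(m-1)\in[0,1]$ the *phase* of $T^RV_j(\kappa)$.

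Between rounds $0$ and $1$ the vertex $W_0$ does not move. Every other $W_l$ has its coordinate $g_0$ multiplied by $q^k$ and its coordinate $g_l$ multiplied by $q^{k/(k-1)}$. So each $W_l$ moves $k-1$ times in $k$ rounds.

Let $C$ be the cone generated by the vertices of all rounds, so that $TC=C$. Let $P$ be the convex hull of $0$ and the vertices of rounds $0,\dots,k-1$. Then $P$ contains all of (7), and $P\subset C\cap\{g\le y\}$.

#### 2.2.2 The Cuts

Put $\eta=\big(\theta/m+(\theta-b)/m^2\big)/(md)=\theta/G+O(1/m)$. For $1\le i\le m$ define

$$\varphi_i(u,g)=u_i+\frac{1-\theta}m+\eta(y_0-g_0)+\eta_i(y_1-g_1)+\frac\eta{k-2}\sum_{l\ge2}(y_l-g_l),$$

with $\eta_i$ to be chosen. To $S_{i-1}$ we assign the half-space $\varphi_i\ge0$, and to $S_m$ the half-space $g_0\le q^k$. In round $R$ we use their images under $T^R$.

**Lemma 2.1** *The numbers $\eta_i=\eta+O(1/m)$ can be chosen so that each assigned half-space has the centroid of its simplex on its boundary, and contains $0$ and all later simplices of (7).*

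**Proof:**
It suffices to treat round $0$. The centroid of $S_m$ has $g_0=q^k$ by the choice of $d$. The origin and all later vertices satisfy $g_0\le q^k$.

The choice of $\eta$ gives, for $j\ne i$, the exact values

$$\varphi_i(V_j(\kappa))=\begin{cases}-\theta/m,&\kappa<i,\\0,&\kappa\ge i.\end{cases}\tag{8}$$

Also $\varphi_i(V_i(\kappa))=1+O(1/m)$ and $\eta A=\theta\beta+O(1/m)$. Hence the sum of $\varphi_i$ over the vertices of $S_{i-1}$ is

$$-\theta+1+2\theta\beta+\eta_iA_1+O(1/m),$$

where the error term does not involve $\eta_i$. Choose $\eta_i$ to make this sum zero. Since $\theta-1=3\theta\beta$, we get $\eta_i=\eta+O(1/m)$.

We have $\varphi_i(0)>0$ and $T^k=q^kI$, so later vertices need only be checked up to round $k$. At the positions of $V_i$ and of each $W_l$ in these rounds, $\varphi_i$ tends to a positive constant.

Now let $p=T^RV_j(\kappa')$ have phase $f'$, and put $D_l=m(y_l-g_l(p))/(k\sigma)$. Up to errors $O(1/m)$, these numbers are as follows.

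- If $0\le R<k$, then $D_l=1$ for $l<R$, $D_R=f'/(1+\beta)$, and $D_l=0$ for $l>R$.
- If $R=k$, then every $D_l$ is at least $1$.
- If $R=-1$, then $D_{k-1}=f'/(1+\beta)-1$ and the others are $0$. This case is needed later.

Let $\chi=1$ if $\kappa'<i$ and $\chi=0$ otherwise. For $j\ne i$, substitution gives

$$\frac m\theta\varphi_i(p)=-\chi-f'+(1+\beta)\Big(D_0+D_1+\frac1{k-2}\sum_{l\ge2}D_l\Big)+O(1/m).\tag{9}$$

For $1\le R\le k$ this is at least $\beta-O(1/m)>0$. Round $0$ is covered by (8). □

#### 2.2.3 Barycentric Coordinates

Fix $\kappa$. Write the barycentric coordinates of $S_\kappa$ as $\lambda(x)=\lambda^0+Mx$, with $M$ linear.

**Lemma 2.2** *The simplex $S_\kappa$ is nondegenerate. For a vector $(u,g)$, let $z_j$ and $z'_l$ be the coordinates of $M(u,g)$ belonging to $V_j$ and $W_l$, and put $\rho=|g|/m+\|u\|_1/m^2$. Then*

$$z_j=(1+O(1/m))u_j+O(\rho),\qquad z'_l=-g_l/A+O(\rho).$$

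**Proof:**
Suppose $(u,g)=\sum z_jV_j(\kappa)+\sum z'_lW_l$, with coefficients of total sum zero. Put $Z=\sum z_j=-\sum z'_l$. The only linear relation among the $v_j$ is $\sum v_j=0$. So for some number $c$,

$$\alpha_jz_j+\frac{\theta Z}m\mathbf 1_{j\le\kappa}=u_j+c,\qquad\text{where }\ \alpha_j=1+\frac{(\theta-b)\kappa_j}{m^2}-\frac\theta m\mathbf 1_{j\le\kappa}=1+O(1/m).$$

Divide by $\alpha_j$ and sum over $j$. Since $\sum u_j=0$, we obtain $c=O(\rho')$, where $\rho'=|Z|/m+\|u\|_1/m^2$. Thus $z_j=u_j/\alpha_j+O(\rho')$. Next,

$$g=-\sum_lA_lz'_le_l-d\Big(\kappa Z-\sum_{j\le\kappa}z_j\Big)e_0,$$

which gives $z'_l=-g_l/A_l+O(\rho')$. Summing over $l$ yields $|Z|=O(|g|+\|u\|_1/m^2)$, and so $\rho'=O(\rho)$. This proves the estimates. Taking $(u,g)=0$ proves affine independence. □

Apply the lemma to the vector $-V_j(\kappa)$. The coordinates of $\lambda^0$ are $O(1/m)$ at the labels $V_j$ and $1/A+O(1/m)$ at the labels $W_l$. By (6), $|\lambda^0|<0.92\beta$. In particular, $0$ is interior to $E(S_\kappa)$, and we may define the convex gauge

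$$\gamma(x)=\inf\{t>0:x/t\in E(S_\kappa)\}.$$

Suppose $\lambda(p)$ is within $o(1)$ of the unit vector of a label $a$. Then $t\mapsto|\lambda(tp)|^2$ has derivative $2(1-\lambda^0_a)+o(1)$ for $t=1+o(1)$. Therefore

$$\gamma(p)-1=(1+o(1))\,\frac{|\lambda(p)|^2-1}{2(1-\lambda^0_a)}.\tag{10}$$

We estimate $\gamma$ along the path of each vertex.

*The vertex $V_j$.* Let $V_j(\kappa)$ have phase $f$, and let $p=T^RV_j(\kappa')$ have phase $f'$, where $-1\le R\le k-2$. Put $\Delta=f'-f$, $\zeta=|R|+|\Delta|$ and $(u,g)=p-V_j(\kappa)$. The definitions, together with $|\sum_{i\in I}v_i|^2=|I|(1-|I|/m)$, give

$$|g|=O(\zeta/m),\qquad\|u\|_1=O(\zeta),$$

$$u_j=-\frac{\sigma R+b\Delta}m+O(\zeta/m^2),\qquad|u|^2=\frac{\theta^2|\Delta|(1-|\Delta|)}m+O(\zeta/m^2).$$

By Lemma 2.2,

$$|\lambda(p)|^2-1=2z_j+|M(u,g)|^2=-\frac2m\big(H+O(\zeta/m)\big),\tag{11}$$

where

$$H=\sigma R+b\Delta-\frac{\theta^2}2|\Delta|(1-|\Delta|).$$

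Also $|M(u,g)|=O(m^{-1/2})$. So (10) applies and gives

$$m(1-\gamma(p))=H+o(1).\tag{12}$$

If $R=0$ and $\Delta\ge0$, then $H\ge\beta\zeta$. In this case (11) gives the exact inequality $\gamma(p)\le1$.

*The vertex $W_l$.* Let $p$ be its position after $s$ further moves, where $0\le s\le k-2$. Then $p-W_l=(0,g)$, with $|g|=O(1/m)$ and

$$g_l=\frac{(A-1)sk\sigma}{(k-1)m}+O(1/m^2).$$

Lemma 2.2 and (10) give

$$m(1-\gamma(p))=\frac{sk\sigma}{k-1}+o(1).\tag{13}$$

#### 2.2.4 The Centroid Is the J Center

Put

$$B_\kappa=C\cap\{g\le y,\ \varphi_1\ge0,\dots,\varphi_\kappa\ge0\}.$$

Our aim is to prove $B_\kappa\subset E(S_\kappa)$. For each label $a$, let $\Gamma_a$ be the convex hull of its positions in rounds $-1,\dots,k-2$. These sets generate $C$. On $\Gamma_a$, the vector $\lambda$ is within $o(1)$ of the unit vector of $a$, by Section 2.2.3.

**Lemma 2.3** *For each label $a$ there is a linear function $L_a$ such that*

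1. *$L_a\le1$ on $B_\kappa$;*
2. *$L_a\ge\gamma$ on $\Gamma_a$;*
3. *$L_a\ge0.4$ on $\Gamma_{a'}$ for every label $a'$.*

**Proof:**
By convexity and homogeneity, it suffices to check the second property at one point of each ray through a position of $a$.

*Let $a=W_l$.* Take a weighted average of the $k-1$ functions $g_{l'}/y_{l'}$ with $l'\ne l$. Give weight $2/k$ to the coordinate that changes last during the next $k-1$ moves of $W_l$, and weight $1/k$ to each of the others.

The first property is clear. The third holds because $L_a\ge1-2A/k-o(1)$ on every $\Gamma_{a'}$. After $s\le k-2$ moves, $m(1-L_a)=s\sigma+o(1)$. Comparison with (13) proves the second property for $s\ge1$. For $s=0$, both $L_a$ and $\gamma$ equal $1$.

*Let $a=V_j$, with current phase $f$.* If $f>0$, put $\omega=b+\beta$, and let $i$ be the largest index with $i\le\kappa$ and $i\ne j$. If $f=0$, put $\omega=0$ and omit the terms containing $\omega$ below. Define

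$$w_0=\omega(1+\beta),\qquad w_{k-1}=3,\qquad w_1=\dots=w_{k-2}=w=\frac{k\sigma-w_0-3}{k-2}.$$

We have $\sigma-w_0>0.4\beta$ and $0<\sigma-w<3/(k-2)$. Hence $w_0<w<\sigma$. Let

$$\psi=\frac\omega\theta\varphi_i+\sum_{l\ge1}c_l(y_l-g_l),$$

where $c_l$ is chosen to make the total coefficient of $y_l-g_l$ equal to $w_l/(k\sigma)$. The first term contributes at most $(w_0+o(1))/(k\sigma)$ to this coefficient, so $c_l>0$. Thus $\psi\ge0$ on $B_\kappa$.

Since $\sum w_l=k\sigma$, we have $\psi(0)=1+O(1/m)$. The function $L_a=1-\psi/\psi(0)$ is linear and has the first property. Up to $o(1)$, the value of $\psi$ is $\omega/\theta<0.57$ at the positions of $V_i$, at most $3\beta$ at those of any $W_l$, and $0$ at all others. This proves the third property.

For the second, take $p=T^RV_j(\kappa')$ as in (11). If $R=0$ and $\Delta\ge0$, then $\psi(p)=0$ exactly, by (8). So $L_a(p)=1\ge\gamma(p)$.

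In the remaining cases, (9) gives $m(1-L_a(p))=\Psi+o(1)$, where

$$\Psi=-\omega(\chi+f')+\sum_lw_lD_l.$$

Here $\chi=1$ if $\Delta<0$ and $\chi=0$ otherwise, which agrees with (9) by the choice of $i$. For the $D_l$ we use the values listed before (9). By (12), it suffices to bound $H-\Psi$ below by a positive constant. Since $b>\theta^2/2$,

$$H\ge\sigma R+b\Delta^2\quad\text{if }\Delta\ge0,\qquad H\ge\sigma R-b\quad\text{if }\Delta<0.$$

Note that $\chi=1$ implies $f>0$ and $\omega=b+\beta$. There are four cases.

- If $R=0$ and $\Delta<0$, then $\Psi=-\omega\le H-\beta$.

- If $1\le R\le k-2$, then
$$\Psi=-\omega\chi+w_0+(R-1)w+\frac{(w-w_0)f'}{1+\beta}\le-b\chi+Rw\le H-(\sigma-w).$$

- If $R=-1$ and $f>0$, then
$$\Psi=-\omega\chi-\omega f'-3\Big(1-\frac{f'}{1+\beta}\Big)\le-b\chi-\omega-\frac{3\beta}{1+\beta}\le H-\beta.$$

- If $R=-1$ and $f=0$, then $\Psi\le-2.9\beta-2.9(1-f')$, while
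$$H\ge-\sigma+bf'^2\ge-2\beta-2b(1-f').$$
So $H-\Psi\ge0.9\beta$.

This completes the proof. □

**Lemma 2.4** *$B_\kappa\subset E(S_\kappa)$.*

**Proof:**
Let $L_*=\frac1k\sum g_l/y_l$. Then $L_*\le1$ on $B_\kappa$, and by (6), $L_*\ge0.99$ on every $\Gamma_a$.

Each nonzero point of $C$ is a positive multiple of a convex combination $x=\sum\mu_ap_a$ with $p_a\in\Gamma_a$. By homogeneity, it suffices to show that $\gamma(x)$ is at most $L_*(x)$ or one of the $L_a(x)$. Since $|\lambda^0|<0.92\beta$, every such combination satisfies

$$|Mx-\mu|\le0.01,\qquad\frac{|Mx|}{1.01}\le\gamma(x)\le\frac{|Mx|}{0.99}.\tag{14}$$

If all $\mu_a\le0.9$, then $|\mu|\le\sqrt{0.9}$. So $\gamma(x)<0.97<L_*(x)$.

Otherwise write $x=\mu_ap_a+(1-\mu_a)p'$, where $\mu_a>0.9$ and $p'$ is a convex combination of points with other labels. By (14), $\gamma(x)\ge0.88$. Consider the unit vector $\nu=\lambda^0+Mx/\gamma(x)$. Its part outside coordinate $a$ has norm at most $0.01+0.11/0.88=0.135$.

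The linear function

$$\Phi(h)=\frac{\nu\cdot Mh}{1-\nu\cdot\lambda^0}$$

is at most $1$ on $E(S_\kappa)$ and equals $1$ at $x/\gamma(x)$. Thus $\Phi\le\gamma$ and $\Phi(x)=\gamma(x)$. Applying (14) to $p'$ gives $\Phi(p')\le0.145/0.99<0.4$. Lemma 2.3 now yields

$$\gamma(x)=\mu_a\Phi(p_a)+(1-\mu_a)\Phi(p')\le\mu_aL_a(p_a)+(1-\mu_a)L_a(p')=L_a(x).$$

□

**Proof of Theorem 2.3:**
Intersect $P$ successively with the assigned half-spaces. By Lemma 2.1, the body obtained after $R$ rounds and $\kappa$ further steps contains $T^RS_\kappa$. It also lies in $T^RB_\kappa$. This follows by induction from $P\subset B_0$ and $B_m\cap\{g_0\le q^k\}\subset TB_0$.

By Lemma 2.4 and (1), its J center is the centroid of $T^RS_\kappa$. So every step is a cut.

After $sk$ rounds, which take $sk(m+1)$ cuts, the body contains $0$ and all later vertices. It therefore contains $q^{sk}P$. Taking $s=\lfloor m\ln(1/\varepsilon)/(k\sigma)\rfloor$ gives

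$$N(P,\varepsilon)\ge\frac{m^2}\sigma\ln(1/\varepsilon)-k(m+1).$$

As $\beta\to0$ we have $\sigma\to1/2$. Choose $\beta$ with $1/\sigma>2-\delta/2$, and then take $n$ large. Finally, $P$ has at most $k(m^2+k)+1$ vertices. □

### 2.3 Every Convex Body Is a Worst Case

One might hope that the slow behavior cannot arise from a ball, a cube or a simplex. We show that the cuts themselves can create it.

**Theorem 2.4** *For every $\delta>0$ and all $n\ge n_1(\delta)$, there is $\varepsilon_0=\varepsilon_0(n,\delta)>0$ such that every convex body $K\subset\mathbb R^n$ satisfies*

$$(2-\delta)n^2\ln(1/\varepsilon)\le N(K,\varepsilon)\le2n^2\ln(1/\varepsilon)\qquad\text{for all }0<\varepsilon\le\varepsilon_0.$$

In what follows, $n\ge2$.

#### 2.3.1 J Centers of Pyramids

**Lemma 2.5** *Let $\Pi\subset\mathbb R^n$ be a pyramid over an $(n-1)$-dimensional convex body $Q$. Then $E(\Pi)$ is unchanged when $Q$ is replaced by $E(Q)$. The J center of $\Pi$ lies on the open segment from the apex to the J center of $Q$.*

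**Proof:**
After an affine map, the apex is $(0,\dots,0,1)$ and $E(Q)$ is the section $x_n=-1/n$ of the unit ball. Give mass $1/(n+1)$ to the apex, and mass $n/(n+1)$ to the measure that Theorem 2.1 provides for $Q$. The resulting measure has mean $0$ and second moment matrix $I/n$. So the unit ball is the smallest ellipsoid around both pyramids. □

The next lemma adapts the classical fact that a cap of least volume through a given point has that point as the centroid of its base.

**Lemma 2.6** *Let $D$ be a pointed polyhedral cone with an interior point $p$. There is a linear function $\ell$, positive on $D\setminus\{0\}$, such that the J center of $D\cap\{\ell\le1\}$ lies on the ray through $p$.*

**Proof:**
Among the linear functions positive on $D\setminus\{0\}$ with $\ell(p)=1$, minimize $\operatorname{vol}E(D\cap\{\ell\le1\})$. These functions form a bounded, relatively open set. The volume is continuous on this set and tends to infinity at its boundary, so a minimizer $\ell$ exists.

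Let $Q=D\cap\{\ell=1\}$, and let $\Lambda\supset D$ be the cone over $E(Q)$. All pyramids over ellipsoids are affinely equivalent. So there is a constant $c$ such that, for $\tilde\ell$ near $\ell$,

$$\operatorname{vol}E(D\cap\{\tilde\ell\le1\})\le\operatorname{vol}E(\Lambda\cap\{\tilde\ell\le1\})=c\operatorname{vol}(\Lambda\cap\{\tilde\ell\le1\}).$$

By Lemma 2.5, equality holds at $\tilde\ell=\ell$. Hence $\ell$ locally minimizes the last volume subject to $\tilde\ell(p)=1$.

The derivative of that volume in a direction $\ell'$ is a negative multiple of $\int_{E(Q)}\ell'$. It vanishes whenever $\ell'(p)=0$, so $p$ is the center of $E(Q)$. Now apply Lemma 2.5. □

#### 2.3.2 Cuts Can Produce Any Polyhedral Pyramid

**Lemma 2.7** *For each $(n-1)$-dimensional polytope $P$ there is $c_P>0$ with the following property. Every convex body $K\subset\mathbb R^n$ can be reduced by finitely many cuts to a pyramid over an affine copy of $P$, and this pyramid contains a translate of $c_PK$.*

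**Proof:**
We use the following operation. Suppose the body lies in a pointed cone $D$ and agrees with $D$ near $0$. Let $\ell$ be linear and positive on $D\setminus\{0\}$. Cut repeatedly with $\ell(x)\le\ell(\xi)$, where $\xi$ is the current J center. By (2), each cut multiplies the maximum of $\ell$ by a factor between $1/(n+1)$ and $n/(n+1)$. After finitely many cuts the body is exactly $D\cap\{\ell\le t\}$ for some $t>0$. We call this *capping by $\ell$*. It is the mechanism of the linear programming method in [1].

We first produce a simplex. By Theorem 2.1 we may assume $B\subset K\subset nB$. Make $n-1$ cuts, each with a normal orthogonal to the current center and to the earlier normals. After an orthogonal change of coordinates, these cuts are $x_1\ge0,\dots,x_{n-1}\ge0$.

By (2), the next center has $\xi_1\ge1/(n+1)$. Cut with $x_n\ge\tau x_1$, where $\tau=\xi_n/\xi_1$, so that $|\tau|\le n(n+1)$. Now replace the coordinate $x_n$ by $x_n-\tau x_1$. The body is $K\cap\mathbb R^n_+$, and $cB\subset K\subset c^{-1}B$ for some $c>0$ depending only on $n$.

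Cap by $\sum x_i$, stopping after the first cut whose level is at most $c$. The body is then the simplex $\{x\ge0,\ \sum x_i\le t\}$ with $t\ge c/(n+1)$. It contains a translate of $c'K$, where $c'>0$ depends only on $n$. All simplices are affinely equivalent, so it remains to give one finite sequence of cuts for the standard simplex.

Choose a cone $D_*\subset\mathbb R^n_+$ over an affine copy of $P$. Start with $D=\mathbb R^n_+$ and take the facet inequalities $a\cdot x\ge0$ of $D_*$ in turn. If an inequality already holds on $D$, skip it. Otherwise its hyperplane contains an interior point $p$ of $D$. Cap by the function given in Lemma 2.6. The J center then lies on this hyperplane, so $a\cdot x\ge0$ is a cut. Make this cut and replace $D$ by $D\cap\{a\cdot x\ge0\}$.

At the end $D=D_*$. A last capping, parallel to the chosen copy of $P$, gives the pyramid. □

**Proof of Theorem 2.4:**
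The upper bound is (3). For the lower bound, take the polytope $P$ of Theorem 2.3 in dimension $n-1$, with $\delta/2$ in place of $\delta$. Reduce $K$ to a pyramid $\Pi$ by Lemma 2.7, and identify its base with $P$.

By Lemma 2.5, a cut of the base extends through the apex to a cut of the pyramid. So every sequence of cuts of $P$ can be carried out in $\Pi$.

Suppose the final base contains a translate of $\varepsilon'P$, where $\varepsilon'<1$. This translate is the image of $P$ under a homothety of ratio $\varepsilon'$ whose fixed point lies in the translate. The same homothety maps $\Pi$ into the final pyramid. Hence the final pyramid contains a translate of $\varepsilon'c_PK$. For $\varepsilon\le c_P/2$ we conclude that

$$N(K,\varepsilon)\ge N(P,\varepsilon/c_P)\ge(2-\delta/2)(n-1)^2\ln(c_P/\varepsilon).$$

The constant $c_P$ depends only on $n$ and $\delta$. Taking $n$ large and then $\varepsilon$ small proves the theorem. □
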